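# A Half-Rank Bound on False Positives in Automatic Relevance Determination

Claude

*Autonomous unpublished manuscript*

## Abstract

This work bounds the number of irrelevant terms retained by automatic relevance determination (ARD) in linear regression. We assume Gaussian noise of known variance and allow any library of pairwise non-parallel features. If the library has rank $r$ and the data are pure noise, we show that the size of the maximum evidence model is dominated, in the sense of exponential moments, by the number of heads in $r$ fair coin tosses. On average, ARD then keeps at most $r/2$ terms, however large or correlated the library is. For an identifiable $s$-sparse signal, the same bound holds for the added terms in the limit of low noise, with $r-s$ tosses. We also give bounds at a fixed noise level, under variance inflation, and for all local optima of the evidence. Finally, we construct libraries on which a sparsity promoting exponential hyperprior has the opposite of its intended effect, retaining nearly $r$ terms from pure noise.

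## 1 Introduction

Library methods for regression and system identification select a few active terms from a large collection of candidate functions. When the form of the true model is unknown it is tempting to enlarge the collection, but every new candidate is another opportunity to fit noise. Automatic relevance determination (ARD), also called sparse Bayesian learning [1, 2], is a popular choice in this setting because it prunes terms without a tuning parameter.

For orthogonal features the errors made by ARD are known exactly. Yee and Atchadé [3] showed that each irrelevant term survives with probability $0.317$ at every noise level, and left general designs open. Rudy and Sapsis [4] derived the corresponding rates for five modifications of ARD: variance inflation (ARDvi), a hierarchical prior (ARDr), and three thresholding rules. For orthonormal features all five have the same error rates after a change of parameters.

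Much less is known for correlated features. Wipf and Rao [5] proved that local optima are attained with no more terms than observations. To our knowledge this is the best published bound that holds for every library. Xiao and Slock [6] computed the response of a stationary point to the data and combined it with Stein's identity. Their conclusions are asymptotic, concern i.i.d. Gaussian designs, and assume a regular branch of solutions.

Neither the orthogonal rate nor the bound of [5] says much about a large library. The Fourier example of [4] has 250 observations, 900 features and 50 true terms. The orthogonal rate would predict about 270 added terms, which exceeds the number of observations. We therefore ask: *can a sufficiently rich library make ARD spend all of its observations on noise?*

It cannot, provided that the noise variance is known and the evidence is maximized globally. On pure noise, the number $k$ of terms retained from a library of rank $r$ satisfies
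$$
\mathbb E\,z^{k}\le\Big(\frac{1+z}{2}\Big)^{r}\qquad\text{for all } z\ge1 .
$$
The right side is the generating function of a Binomial$(r,\tfrac12)$ variable. The proof rests on two facts. First, at an optimum the ARD fit expands volume along the retained features, by a factor that correlation cannot reduce below an explicit bound. Second, the fit is the gradient of a convex function, which limits the total expansion.

The paper is organized as follows. Section 2 describes the local optima of the evidence. Section 3 proves the binomial bound and extends it to sparse signals and inflated variance. Section 4 treats all local optima at once, and Section 5 shows that the bound fails for ARDr. Section 6 compares the methods, and Section 7 discusses limitations. Longer calculations are given in the appendices.

## 2 Setup

We consider the model
$$
y=\Theta\xi+\nu,\qquad \nu\sim\mathcal N(0,\sigma^2I_m),
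$$
where $\Theta\in\mathbb R^{m\times d}$ is fixed and has rank $r$. **Throughout, $\sigma$ is known, and the columns $\theta_i$ are nonzero and pairwise non-parallel.** We write $\rho_i=\|\theta_i\|^2$ and $f=\Theta\xi$.

Given an inflation factor $\alpha\ge1$, ARDvi minimizes
$$
L(\gamma)=\log|\Sigma|+y^T\Sigma^{-1}y,\qquad \Sigma=\alpha\sigma^2I+\Theta\Gamma\Theta^T,\qquad \Gamma=\operatorname{diag}(\gamma),
\tag{1}
$$
over $\gamma\in[0,\infty)^d$. Standard ARD is the case $\alpha=1$. A global minimizer exists because $\log|\Sigma|\to\infty$ as $\|\gamma\|\to\infty$, and our results hold for any measurable choice of one. The retained terms are $S=\{i:\gamma_i>0\}$, and $k=|S|$.

Theorems are stated in the original units, but the derivations use two reductions. The component of $y$ orthogonal to the range of $\Theta$ only adds a constant to $L$, so we take $m=r$. We also rescale so that $\alpha\sigma^2=1$, which gives $\nu\sim\mathcal N(0,\alpha^{-1}I_r)$. The residual, the posterior mean, and MacKay's effective number of parameters [7] are then
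$$
u=\Sigma^{-1}y=y-\Theta\mu,\qquad \mu=\Gamma\Theta^Tu,\qquad h=\operatorname{tr}(I-\Sigma^{-1}).
$$

### 2.1 Conditions at a local minimum

Let $\circ$ denote the entrywise product. Restricting vectors and matrices to $S$, define
$$
M=\Theta_S^T\Sigma^{-1}\Theta_S,\qquad q=\Theta_S^Tu,\qquad Q=\operatorname{diag}(q).
$$
Since $\partial L/\partial\gamma_i=\theta_i^T\Sigma^{-1}\theta_i-(\theta_i^Tu)^2$, a local minimum has $q_i^2=M_{ii}>0$ for $i\in S$. Setting $w_i=\gamma_iM_{ii}\in(0,1)$, we obtain
$$
\mu_iq_i=w_i,\qquad \mu_i^2=\gamma_iw_i,\qquad (\Theta\mu)^Tu=\sum_{i\in S}w_i=h,\qquad y^Tu=\|u\|^2+h .
\tag{2}
$$
The Hessian of $L$ in the retained variables is
$$
2QMQ-M\circ M=Q(2M-N)Q,\qquad N=Q^{-1}(M\circ M)Q^{-1}.
$$
A local minimum therefore has $0\preceq N\preceq2M$, and so $\operatorname{rank}(M\circ M)\le\operatorname{rank}M$.

This forces the retained columns to be linearly independent. Indeed, $M$ and $M\circ M$ are the Gram matrices of the vectors $v_i=\Sigma^{-1/2}\theta_i$ and of the matrices $v_iv_i^T$. Suppose the $v_i$ are dependent, and choose a basis of their span from among them. Any remaining $v_j$ has at least two nonzero coordinates in this basis, since no two columns are parallel. Then $v_jv_j^T$ is independent of the outer products of the basis vectors with themselves, contradicting the rank inequality. In particular $k\le r$.

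### 2.2 Response of the fit to the data

Fix an independent set $S$ and let $G=\Theta_S^T\Theta_S$. Then $M=(G^{-1}+\Gamma)^{-1}$ and $q=Mb$, where $b=G^{-1}\Theta_S^Ty$ is the least squares estimate on $S$. For each choice of signs, define smooth maps of $\gamma\in(0,\infty)^S$ by
$$
q_i(\gamma)=\pm\sqrt{M_{ii}},\qquad \mu(\gamma)=\Gamma q(\gamma),\qquad \beta(\gamma)=M^{-1}q(\gamma).
$$
The point $\gamma$ is stationary in the retained variables exactly when $b=\beta(\gamma)$ for some choice of signs. From $\partial M_{ii}/\partial\gamma_j=-M_{ij}^2$ we get $\partial q/\partial\gamma=-\frac12NQ$, and hence
$$
\frac{\partial\mu}{\partial\gamma}=\big(I-\tfrac12\Gamma N\big)Q,\qquad
\frac{\partial\beta}{\partial\gamma}=\big(I-\tfrac12M^{-1}N\big)Q .
\tag{3}
$$
The second matrix is singular exactly when $2M-N$ is. Sard's theorem, applied to the finitely many maps $\beta$, shows that for almost every $y$ all local minima satisfy $N\prec2M$.

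At such a point the response of the posterior mean to $b$ is
$$
J=\frac{\partial\mu}{\partial\gamma}\Big(\frac{\partial\beta}{\partial\gamma}\Big)^{-1}.
$$
An equivalent expression appears in [6, Prop. 1]. For orthogonal features, $J=\operatorname{diag}(2-w_i)$. The following estimate holds for all features and is proved in Appendix A.

**Lemma 1.** *If $N\prec2M$, then $J$ has real eigenvalues no smaller than one, and*
$$
\big|(1-t)I+tJ\big|\ge(1+t)^{k-h}\qquad\text{for } 0\le t\le1 .
\tag{4}
$$

## 3 Maximum Evidence Solutions

In this section $\gamma$ is a global minimizer of (1). We first derive one inequality valid for every $\xi$, and then apply it to pure noise, sparse signals and large inflation factors.

### 3.1 A change of variables inequality

We use two facts about a convex function $\psi:\mathbb R^r\to\mathbb R$. By Alexandrov's theorem it has a second order expansion at almost every point. With $\nabla^2\psi$ denoting the resulting Hessian, every probability density $p$ satisfies [8, Sec. 4]
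$$
\int p(\nabla\psi(y))\,|\nabla^2\psi(y)|\,dy\le1 .
\tag{5}
$$
The use of (5) with Gaussian $p$ is familiar from transport proofs of Gaussian inequalities [9].

Fix $0<t<1$ and let
$$
\psi(y)=\tfrac12\|y\|^2-\tfrac t2\min_\gamma L(\gamma;y).
$$
This is a finite maximum-value function of quadratics in $y$ with Hessians $I-t\Sigma^{-1}\succ0$, so it is convex.

Take a point $y$ at which $\psi$ has a second order expansion and the minimizer satisfies $N\prec2M$. By the inverse function theorem, the minimizer continues to a smooth branch $\gamma(y')=\beta^{-1}(b(y'))$ with the same support. The function
$$
\tilde\psi(y')=\tfrac12\|y'\|^2-\tfrac t2L(\gamma(y');y')
$$
lies below $\psi$ and touches it at $y$. Stationarity along the branch gives $\nabla\tilde\psi(y')=(1-t)y'+t\Theta_S\mu(y')$. It follows that
$$
\nabla\psi(y)=y-tu,\qquad \nabla^2\psi(y)\succeq(1-t)I+t\,\Theta_SJG^{-1}\Theta_S^T .
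$$
The matrix on the right is the symmetric Hessian of $\tilde\psi$. Its eigenvalues are those of $(1-t)I+tJ$, together with $r-k$ copies of $1-t$. Lemma 1 therefore gives
$$
|\nabla^2\psi(y)|\ge(1-t)^{r-k}(1+t)^{k-h}.
$$
No continuity of the global minimizer in $y$ is needed.

Now let $p$ be the density of $y$. Then
$$
\frac{p(y-tu)}{p(y)}=\exp\Big(\alpha t\,\nu^Tu-\frac{\alpha t^2}{2}\|u\|^2\Big),
$$
and $\nu^Tu=\|u\|^2+h-f^Tu$ by (2). Substituting into (5) yields
$$
\mathbb E\Big[(1-t)^{r-k}(1+t)^{k-h}\exp\Big(\alpha t\big\{h-f^Tu+(1-\tfrac t2)\|u\|^2\big\}\Big)\Big]\le1 .
\tag{6}
$$
Since $\alpha\ge1$, we have $1+t\le e^{\alpha t}$. The factors involving $h$ and $\|u\|^2$ can therefore be dropped:
$$
\mathbb E\big[(1-t)^{r-k}(1+t)^{k}\exp(-\alpha t f^Tu)\big]\le1 .
\tag{7}
$$

### 3.2 Sparsity properties for pure noise

Setting $f=0$ and $z=(1+t)/(1-t)$ in (7) gives the main result.

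**Theorem 1.** *Let $\xi=0$ and $\alpha\ge1$. For every library of rank $r$, a global minimizer of (1) satisfies*
$$
\mathbb E\,z^k\le\Big(\frac{1+z}2\Big)^r\qquad\text{for all }z\ge1 .
$$
*In particular, for $x\ge0$,*
$$
\mathbb E\,k\le\frac r2,\qquad \mathbb P\Big(k\ge\frac r2+x\Big)\le e^{-2x^2/r},\qquad \mathbb P(k=r)\le2^{-r}.
$$

The three consequences follow, respectively, from differentiating at $z=1$, from Chernoff's bound with $\cosh\omega\le e^{\omega^2/2}$, and from letting $z\to\infty$. Neither the number of features nor their correlations appear in the theorem.

### 3.3 Sparsity properties for sparse signals

Let $T$ be the support of $\xi$ and let $s=|T|$. A signal enters (7) only through $f^Tu$. In Appendix B we bound this term using
$$
\Delta=\alpha\sum_{i\in T}\Big[1+\log\Big(1+\frac{\rho_i\xi_i^2}{\alpha\sigma^2}\Big)\Big],
$$
written here in the original units. This gives the following result.

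**Theorem 2.** *For every $\xi$, $\sigma>0$, $\alpha\ge1$ and $x>0$, a global minimizer of (1) satisfies*
$$
\mathbb E\,k\le\frac r2+\sqrt{r\Delta},\qquad
\mathbb P\Big(k>\frac r2+2\sqrt{r(\Delta+x)}\Big)\le2e^{-x}.
$$

The ceiling of one half thus persists whenever $\Delta=o(r)$, with no condition on the correlations or on the smallest true coefficient.

In the limit of low noise we recover the binomial form. Let $a=|S\setminus T|$ be the number of added terms. We call $\xi$ *identifiable* if no other vector with at most $s$ nonzero entries has the same image under $\Theta$.

**Theorem 3.** *Fix $\Theta$, $\alpha\ge1$ and an identifiable $\xi$. As $\sigma\to0$, the probability that a global minimizer of (1) misses a true term tends to zero, and*
$$
\limsup_{\sigma\to0}\mathbb E\,z^{a}\le\Big(\frac{1+z}2\Big)^{r-s}\qquad\text{for all }z\ge1 .
$$
*In particular, $\limsup_{\sigma\to0}\mathbb E\,a\le(r-s)/2$.*

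*Proof.* Fix $\delta>0$ and consider the condition
$$
T\subseteq S\quad\text{and}\quad \xi_i/\mu_i\le1+\delta\ \text{ for all } i\in T .
\tag{8}
$$
Appendix B shows that (8) holds with probability tending to one. When it holds, (2) gives $f^Tu=\sum_{i\in T}w_i\xi_i/\mu_i$. With $h'=\sum_{i\in S\setminus T}w_i$, we then have
$$
k-h\ge a-h',\qquad h-f^Tu\ge h'-s\delta .
\tag{9}
$$
The integrand of (6) is therefore at least $(1-t)^{r-s-a}(1+t)^ae^{-\alpha s\delta}$ under (8). Otherwise we use $z^a\le z^r$. Letting $\sigma\to0$ and then $\delta\to0$ proves the bound. The statement about the mean follows from Jensen's inequality as $z\to1$. ∎

For the dimensions of the Fourier example in Section 1, this limit allows at most 100 added terms on average, however many features are appended, so long as $\xi$ remains identifiable.

### 3.4 Sparsity properties under variance inflation

With orthogonal features and pure noise, ARDvi retains $d\operatorname{erfc}(\sqrt{\alpha/2})$ terms on average [4]. For large $\alpha$ this is of order $d\,\alpha^{-1/2}e^{-\alpha/2}$. Every library attains the same exponential rate.

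**Theorem 4.** *If $\xi=0$ and $\alpha\ge3$, a global minimizer of (1) satisfies $\mathbb E\,k\le d\,(e\alpha)^{3/2}e^{-\alpha/2}$.*

*Proof.* Apply Jensen's inequality to the logarithm of the integrand in (6), divide by $t$, and let $t\to0$. Using (2) and $\alpha\,\mathbb E\|y\|^2=r$, we find
$$
2\,\mathbb E\,k\le\mathbb E[B+h],\qquad B=\alpha\,y^T\Theta\mu=\alpha(\|\Theta\mu\|^2+h).
\tag{10}
$$

For $U\subseteq\{1,\dots,d\}$, let $P_U$ be the orthogonal projection onto the span of the columns in $U$, and let
$$
\pi_U=|\Sigma|^{-1}\,|\Theta_U^T\Theta_U|\prod_{i\in U}\gamma_i .
$$
The Cauchy–Binet formula gives $\sum_U\pi_U=1$. Applied to $|\Sigma+vv^T|=|\Sigma|(1+v^T\Sigma^{-1}v)$ for arbitrary $v$, it also gives
$$
I-\Sigma^{-1}=\sum_U\pi_UP_U ,
$$
an identity known from determinantal sampling [10]. Taking traces, $h=\sum_U\pi_U|U|$. Hence
$$
\alpha h\le B\le(\alpha-2)h+\Lambda,\qquad \Lambda=\max_U\big\{\alpha\|P_Uy\|^2-(\alpha-2)|U|\big\}.
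$$
Thus $h\le\Lambda/2$ and $B\le\alpha\Lambda/2$, so (10) gives $\mathbb E\,k\le(\alpha+1)\,\mathbb E\Lambda/4$.

Each $\alpha\|P_Uy\|^2$ is chi-squared with at most $|U|$ degrees of freedom. Put $\kappa=1-1/\alpha$, so that $\kappa(\alpha-2)\ge\alpha-3$. Then
$$
e^{\kappa\mathbb E\Lambda/2}\le\sum_U\big(\sqrt\alpha\,e^{-\kappa(\alpha-2)/2}\big)^{|U|}\le\exp\big(d\sqrt\alpha\,e^{(3-\alpha)/2}\big).
$$
The claim follows because $(\alpha+1)/(2\kappa)\le\alpha$ for $\alpha\ge3$. ∎

## 4 Local Minima

Practical algorithms need not find the global minimizer of (1). The convexity argument of Section 3.1 is then unavailable, but a change of variables can still be made on each support separately.

**Theorem 5.** *Let $\alpha\ge1$.*

*(i) If $\xi=0$, the expected number of local minima of (1) with a given support of size $k$ is at most $2^{-k}$. Consequently, the probability that any local minimum retains at least $0.8\,d$ terms is at most $0.95^d$.*

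*(ii) Suppose $\Theta$ has independent columns and $\xi$ is fixed with $s$ nonzero entries. The probability that any local minimum misses a true term or adds at least $0.8(d-s)$ terms has limit superior at most $0.95^{d-s}$ as $\sigma\to0$.*

*Proof.* Fix an independent set $S\supseteq T$. We first note that $\mu$ determines both $\gamma$ and the signs in Section 2.2. The signs are those of $\mu$. By (2), $\log\gamma$ is a critical point of
$$
\omega\mapsto\sum_{i\in S}\mu_i^2e^{-\omega_i}+\log\big|I+\Theta_S\operatorname{diag}(e^{\omega})\Theta_S^T\big| .
$$
This function is strictly convex, because Cauchy–Binet writes its second term as the logarithm of a sum of exponentials of linear functions.

Let $p$ be the density of $b\sim\mathcal N(\xi_S,(\alpha G)^{-1})$. At a stationary point $\Theta_S(\beta-\mu)=P_Su$, so
$$
\log\frac{p(\mu)}{p(\beta)}=\alpha\Big[(\Theta_S\mu-f)^Tu+\tfrac12\|P_Su\|^2\Big]\ge\alpha(h-f^Tu).
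$$
Let $W=2^{k-h}\exp(\alpha(h-f^Tu))$. Since $f^Tu=\xi_S^Tq$, this depends only on $\gamma$ and the signs. We apply the area formula on the region $N\prec2M$, then Lemma 1 with $t=1$, and then the injectivity of $\mu$:
$$
\mathbb E\sum_{\substack{\text{local minima}\\\text{with support }S}}W
\le\sum_{\text{signs}}\int W\,p(\beta)\Big|\det\frac{\partial\beta}{\partial\gamma}\Big|\,d\gamma
\le\sum_{\text{signs}}\int p(\mu)\Big|\det\frac{\partial\mu}{\partial\gamma}\Big|\,d\gamma\le1 .
\tag{11}
$$

If $\xi=0$ then $W\ge2^k$, which proves the first claim in (i). The second follows from
$$
\sum_{|S|\ge0.8d}2^{-|S|}\le\sum_S2^{-|S|}\,8^{|S|-0.8d}=\big(5/8^{0.8}\big)^d\le0.95^d .
$$

For (ii), every local minimum satisfies $(\theta_i^Tu)^2\le\theta_i^T\Sigma^{-1}\theta_i\le\rho_i$ for all $i$, so $u$ is bounded. In the rescaled units, $\mu-\xi=\Theta^{-1}(\nu-u)$ is then bounded in probability, uniformly over local minima, while $|\xi_i|\to\infty$ for $i\in T$. With probability tending to one, all local minima therefore satisfy (8). For these, (9) gives $W\ge2^ae^{-\alpha s\delta}$. We sum (11) over the sets of added terms as in (i) and let $\delta\to0$. ∎

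## 5 Regularization via a Hierarchical Prior

The simplest form of ARDr places an exponential prior on each $\gamma_i$ [4, 11]. It minimizes
$$
L(\gamma)+\lambda\sum_i\gamma_i,\qquad \lambda>0,
\tag{12}
$$
with $\alpha=1$. For orthogonal features, this always retains a subset of the terms retained by ARD. One might therefore expect Theorem 1 to hold for ARDr as well.

However, the stationarity condition becomes $q_i^2=M_{ii}+\lambda$. The proof of Lemma 1 uses the equality $q_i^2=M_{ii}$, and without it the conclusion of Theorem 1 fails as badly as possible.

**Theorem 6.** *Fix $\sigma,\lambda,\delta>0$ and let $\xi=0$. For all sufficiently large $m$, there is a library $\Theta\in\mathbb R^{m\times2^{m-1}}$ of rank $m$ with the following property. The smallest number of terms retained by any Karush–Kuhn–Tucker (KKT) point of (12) has expectation at least $(1-\delta)m$.*

The construction is given in Appendix C. On the same library, the global minimizer with $\lambda=0$ retains at most $m/2$ terms on average. Adding a prior designed to promote sparsity can thus multiply the expected number of false terms by nearly two or more.

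## 6 Comparison

The three thresholding methods of [4] begin with an ARD fit and only delete terms from it, with $\gamma_i=0$ counted as deleted. They inherit the upper bounds on retained and added terms that apply to this first fit. The table lists the expected number of terms retained from pure noise when the optimization is global.

| Method | Orthogonal features [3, 4] | Arbitrary library |
|---|---|---|
| ARD | $0.317\,d$ | at most $r/2$ |
| ARDvi, $\alpha\ge3$ | $d\operatorname{erfc}(\sqrt{\alpha/2})$ | at most $\min\{r/2,\ d(e\alpha)^{3/2}e^{-\alpha/2}\}$ |
| Thresholding | at most $0.317\,d$ | at most $r/2$ |
| ARDr | less than $0.317\,d$ | can be $(1-\delta)r$ for large $r$ |

Variance inflation and the hierarchical prior are interchangeable for orthonormal features, but they fall on opposite sides of the ceiling in general.

It is natural to ask whether $1/2$ in Theorem 1 can be replaced by the orthogonal rate $0.317$. It cannot. Take $\alpha=\sigma=1$, $\xi=0$, and three unit vectors in $\mathbb R^2$ whose lines meet at $60^\circ$.

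If $k=0$, then $y$ lies in the hexagon $|\theta_i^Ty|\le1$, which has area $2\sqrt3$. Comparison with the centered disc of the same area gives
$$
\mathbb P(k=0)\le1-e^{-\sqrt3/\pi}<0.424 .
$$

If only $\theta_1=(1,0)^T$ is retained, then $1+\gamma_1=y_1^2$ and $|y_1|>1$. The KKT conditions for the other two features reduce to $|y_2|\le g(|y_1|)$, where $g$ is the inverse of $v\mapsto2v/(\sqrt3(1-v^2))$ on $[0,1)$. The function $g$ is concave and increasing. The mean of $|y_1|$ given $|y_1|>1$ is below $1.526$, and $g(1.526)<0.691$. Jensen's inequality gives
$$
\mathbb P(k=1)\le3\,\mathbb P(|y_1|>1)\,\mathbb P(|y_2|\le0.691)<3(0.3174)(0.511)<0.487 .
$$

Hence $\mathbb E\,k=2-2\,\mathbb P(k=0)-\mathbb P(k=1)>0.665$. Orthogonal sums of this library give the same ratio at every even rank. The best constant $c$ in a universal bound $\mathbb E\,k\le cr$ therefore satisfies $0.332<c\le0.5$.

## 7 Discussion

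We have shown that, with known noise variance, the maximum evidence model fits noise with at most about half as many terms as the rank of the library. This halves the classical bound and holds for libraries of any size and coherence. It also gives a diagnostic. If ARD retains well over $r/2$ terms, then, barring a rare event, the signal is too complex in the sense of $\Delta$, the optimum found is not global, or the noise model is wrong.

The analysis has several limitations. We have not determined the optimal constant between $0.332$ and $0.5$. The bounds in terms of rank concern the global minimizer. For local minima, Theorem 5 is stated in terms of $d$ and has a weaker constant, and it does not cover saddle points. Finally, the experiments in [4] relearn $\sigma^2$ from the data, which our results do not allow. Finding a noise estimator that preserves the binomial bound would be a useful next step.

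## Appendix A: Proof of Lemma 1

From (3) and $M^{-1}-\Gamma=G^{-1}$,
$$
J-I=G^{-1}N(2I-M^{-1}N)^{-1}.
$$
Define
$$
A=M^{1/2}G^{-1}M^{1/2}=I-M^{1/2}\Gamma M^{1/2},\qquad X=M^{-1/2}NM^{-1/2}.
$$
Then $0\prec A\preceq I$ and $0\preceq X\prec2I$, and
$$
M^{1/2}(J-I)M^{-1/2}=AX(2I-X)^{-1}.
$$
A product of two positive semidefinite matrices has real nonnegative eigenvalues, which proves the first claim.

Next we compute two traces. We have $\operatorname{tr}A=k-h$. Since $N_{ii}=M_{ii}^2/q_i^2=M_{ii}$,
$$
\operatorname{tr}(AX)=\operatorname{tr}(M^{-1}N)-\operatorname{tr}(\Gamma N)=\operatorname{tr}\big[(M^{-1}\circ M)R\big]-h,\qquad R=Q^{-1}MQ^{-1}.
$$
The matrix $R$ is positive definite, and it has unit diagonal because $q_i^2=M_{ii}$. Fiedler's inequality [12] states that $M^{-1}\circ M\succeq I$ for every positive definite $M$. Therefore
$$
\operatorname{tr}(AX)\ge k-h=\operatorname{tr}A .
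\tag{13}
$$

Let $Z=tX(2I-X)^{-1}$ and $Y=Z^{1/2}AZ^{1/2}$, so that $0\preceq Y\preceq Z$. Then
$$
\log|I+AZ|=\int_0^1\operatorname{tr}\big[(I+\omega Y)^{-1}Y\big]\,d\omega
\ge\int_0^1\operatorname{tr}\big[(I+\omega Z)^{-1}Y\big]\,d\omega
=\operatorname{tr}\big[A\log(I+Z)\big].
$$
Here $\log(I+Z)=g(X)$, where $g(x)=\log(2-(1-t)x)-\log(2-x)$. On $[0,2)$,
$$
g''(x)=\frac1{(2-x)^2}-\frac{(1-t)^2}{(2-(1-t)x)^2}\ge0 .
$$
The tangent line at $x=1$ therefore gives
$$
g(X)\succeq\log(1+t)\,I+\frac{2t}{1+t}(X-I).
$$
Taking the trace against $A$ and using (13), we obtain
$$
\log\big|(1-t)I+tJ\big|=\log|I+AZ|\ge(k-h)\log(1+t).\qquad∎
$$

## Appendix B: Proofs of Theorem 2 and Equation (8)

We work in the rescaled units. For any $\gamma\ge0$ and $0<t\le1$, let $\gamma_i'=\gamma_i+t^2\xi_i^2$, and let $\Sigma'$ be the corresponding covariance. Successive rank one updates give
$$
\log|\Sigma'|\le\log|\Sigma|+\sum_{i\in T}\log(1+\rho_i\xi_i^2).
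$$
Also,
$$
y^T\Sigma'^{-1}y=\max_v\Big\{2v^T(y-tf)-v^T\Sigma v+\sum_{i\in T}\big[2t\xi_i\theta_i^Tv-(t\xi_i\theta_i^Tv)^2\big]\Big\},
$$
and each square bracket is at most one. Hence
$$
L(\gamma')\le\log|\Sigma|+(y-tf)^T\Sigma^{-1}(y-tf)+\Delta/\alpha .
\tag{14}
$$

**Proof of Theorem 2.** If $\xi=0$, the result follows from Theorem 1, so assume $\Delta>0$. At a global minimizer, (14) gives
$$
2tf^Tu-t^2f^T\Sigma^{-1}f\le\Delta/\alpha .
$$
Furthermore,
$$
f^T\Sigma^{-1}f=\nu^T\Sigma^{-1}\nu-y^Tu+2f^Tu\le\|\nu\|^2+2f^Tu .
$$
Let $V=\alpha\|\nu\|^2$, which is chi-squared with $r$ degrees of freedom. The last two displays give $2t(1-t)\alpha f^Tu\le\Delta+t^2V$, and so
$$
\alpha tf^Tu\le\Delta+t^2V\qquad\text{for }0<t\le\tfrac12 .
\tag{15}
$$

Jensen's inequality applied to (7) gives $2\,\mathbb E\,k\le r+\alpha\,\mathbb E f^Tu$ as $t\to0$. If $\Delta\le r/4$, we use (15) with $t=\sqrt{\Delta/r}$ to get $\mathbb E\,k\le r/2+\sqrt{r\Delta}$. If $\Delta>r/4$, the same bound follows from $k\le r$.

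For the tail bound, set $t^2=(\Delta+x)/r$. We may assume $t\le1/4$, since otherwise the bound follows from $k\le r$. By (7), (15) and Markov's inequality, with probability at least $1-e^{-x}$,
$$
\Big(k-\frac r2\Big)\log\frac{1+t}{1-t}\le x+\Delta+t^2V-\frac r2\log(1-t^2).
$$
By [13], $V\le r+2\sqrt{rx}+2x\le2r$ with probability at least $1-e^{-x}$. On both events the right side is at most $4rt^2$. The logarithm on the left is at least $2t$, so $k-r/2\le2rt$. ∎

**Proof that (8) holds with probability tending to one.** Fix the rescaled noise $\nu$, whose law does not depend on $\sigma$, and let $\sigma\to0$. Taking $\gamma=0$ and $t=1$ in (14) gives
$$
\min L\le2s\log(1/\sigma)+O(1).
\tag{16}
$$
Since $\|u\|^2\le y^Tu\le\min L$ and $\Theta(\mu-\xi)=\nu-u$, we have $\Theta(\mu-\xi)\to0$ in the original units.

There are finitely many independent sets $S$. For small $\sigma$, the signal therefore lies in the span of the retained columns, with a unique representation $\xi^S$, and $\mu-\xi^S\to0$ in the original units. Let $T'$ be the support of $\xi^S$. In the rescaled units, (2) gives $\gamma_i\ge\mu_i^2\ge c\,\sigma^{-2}$ for $i\in T'$, with $c>0$ independent of $\sigma$. Thus
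$$
\min L\ge\log|\Sigma|\ge\log\Big(|\Theta_{T'}^T\Theta_{T'}|\prod_{i\in T'}\gamma_i\Big)\ge2|T'|\log(1/\sigma)-O(1).
$$
Comparison with (16) shows that $|T'|\le s$ for small $\sigma$, so $\xi^S=\xi$ by identifiability. Hence, for every $\nu$, condition (8) holds at all global minimizers once $\sigma$ is small enough. ∎

## Appendix C: Proof of Theorem 6

By rescaling we take $\sigma=1$. Fix a small $\varepsilon>0$. Constants in $O(\cdot)$ depend only on $\varepsilon$. For $x\in[-1,1]^m$, let
$$
c(x)=\varepsilon\Big(2m-\frac1m\Big(\sum_ix_i\Big)^2\Big)\in[\varepsilon m,2\varepsilon m].
$$
The library consists of the columns $\sqrt\lambda\,x/c(x)$, one for each pair $\pm x$ of sign vectors. These have rank $m$ and are pairwise non-parallel. The concavity of $c$ will force the retained sign vectors to be nested, as happens for convex penalties built from submodular functions [14].

**The KKT conditions.** Put $g_x=\lambda\gamma_x/c(x)^2$, so that $\Sigma=I+\sum_xg_xxx^T$. Let $H=I-\Sigma^{-1}$, and define
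$$
v(x)=m-x^THx\in[0,m],\qquad \phi(x)=\sqrt{c(x)^2+v(x)} .
$$
The KKT conditions for (12) state that $x^Tu\le\phi(x)$ for all sign vectors $x$. Equality holds for the retained vectors, once each is oriented so that $x^Tu>0$.

Assume $\|y\|^2\le4m$, which has probability tending to one. Since $y-u=\sum_xg_x(x^Tu)x$,
$$
\varepsilon^2m^2\sum_xg_x\le(y-u)^Tu\le\tfrac14\|y\|^2\le m .
$$
Together with $0\preceq H\preceq\Sigma-I$, this gives $|H_{ij}|\le1/(\varepsilon^2m)$. On the cube, the first partial derivatives of $c$ and $v$ are therefore $O(1)$, and their second partial derivatives are $O(1/m)$.

On the relevant range, the function $(c,v)\mapsto\sqrt{c^2+v}-c$ is $O(1)$, with first derivatives $O(1/m)$ and second derivatives $O(1/m^2)$. Since $\partial_i\partial_jc=-2\varepsilon/m$, for large $m$ every KKT point satisfies
$$
\phi\le3\varepsilon m,\qquad -\frac{3\varepsilon}m\le\partial_i\partial_j\phi\le-\frac\varepsilon m\qquad\text{on }[-1,1]^m .
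\tag{17}
$$

**The retained vectors form a chain.** Suppose two retained vectors $x$ and $x'$ are incomparable in the coordinatewise order. Integrating the mixed derivatives in (17) gives
$$
\phi(x\vee x')+\phi(x\wedge x')<\phi(x)+\phi(x')=(x\vee x')^Tu+(x\wedge x')^Tu ,
$$
which contradicts the KKT inequalities.

The coordinates therefore split into at most $k$ *inner blocks*, on which consecutive members of the chain differ, and at most two *outer blocks*, on which all members agree. The fit $y-u$ is constant on each block.

**The outer blocks are small.** By (17), $\|u\|_1=\max_xx^Tu\le3\varepsilon m$. Hence at most $3\sqrt\varepsilon\,m$ coordinates have $|u_i|>\sqrt\varepsilon$. For the other coordinates in a block, the values $y_i$ lie in an interval of length $2\sqrt\varepsilon$. By the Glivenko–Cantelli theorem, with probability tending to one no such interval contains more than $\sqrt\varepsilon\,m$ entries of $y$. The outer blocks then contain at most $5\sqrt\varepsilon\,m$ coordinates in total.

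**The inner blocks are mostly singletons.** Let $x<x'$ be consecutive retained vectors that differ on a block of size $n$. Let $i\ne j$ belong to this block, and let $\mathbf e_i$ denote a coordinate vector. The KKT conditions give
$$
2u_i\le\phi(x+2\mathbf e_i)-\phi(x),\qquad 2u_j\ge\phi(x')-\phi(x'-2\mathbf e_j).
$$
Exchanging coordinates $i$ and $j$ fixes every retained vector, so it leaves $\Sigma$ and $\phi$ unchanged. Thus $\phi(x+2\mathbf e_i)=\phi(x+2\mathbf e_j)$. Subtracting the two inequalities and integrating (17), we get
$$
y_i-y_j=u_i-u_j\le6\varepsilon(n-1)/m .
$$
The ranges of $y$ over all inner blocks therefore sum to at most $6\varepsilon$.

Let $\ell_i$ be the distance from $y_i$ to the next larger entry of $y$. Consider the coordinates in inner blocks at which $y$ is not the largest in its block. Their values $\ell_i$ sum to at most $6\varepsilon$, so at most $6\sqrt\varepsilon\,m$ of them have $\ell_i\ge\sqrt\varepsilon/m$.

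Let $K$ be the total number of coordinates with $\ell_i<\sqrt\varepsilon/m$. This count depends only on $y$. Since the density of $y_j-y_i$ is less than one, $\mathbb E\,K\le\sqrt\varepsilon\,m$.

Counting coordinates, with probability tending to one every KKT point satisfies
$$
m\le5\sqrt\varepsilon\,m+6\sqrt\varepsilon\,m+K+k .
$$
The smallest value of $k$ over all KKT points therefore has expectation at least $(1-12\sqrt\varepsilon-o(1))m$. Choosing $12\sqrt\varepsilon<\delta$ completes the proof. ∎
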